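# A Fritz John Theorem with a Sharp Defect Term for n-Set Functions

Claude

*Autonomous unpublished manuscript*

Fritz John conditions are obtained for $n$-set functions on a finite atomless measure space that are differentiable at a local minimum. The constraints may include finitely many continuous equalities, pointwise relations among the sets, and an inequality in any Banach space ordered by a closed convex cone with interior. The conditions contain a pointwise defect term, which vanishes in finite dimensions. For derivatives of bounded variation this term is finite, and it is the smallest nonnegative term of its form that is unaffected by integral perturbations.

## 1. INTRODUCTION

A differential theory for minimizing a function of a measurable set was founded by Morris [14]. Corley [1] extended it to $n$ sets, his principal result [1, Theorem 3.7] being a Fritz John theorem for finitely many real inequality constraints. He left open both equality constraints, for lack of an inverse function theorem, and constraints formed with unions and intersections. These had been handled for a special partitioning problem in [2]. Later authors treated minmax objectives [19], vector objectives [12], and convex set functions with values in ordered spaces [10]. Dorosiewicz [3] derived first-order conditions for conditional extrema from a generalization of Liapunov's convexity theorem.

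Convexity of the range of a vector measure is the basis of Corley's proof, as it is of one approach to the maximum principle [5]. In a Banach space it survives approximately for measures with Bochner densities [18], and such approximations underlie infinite-dimensional control theory [11]. It also survives under restrictions on the Banach space [7, 8] or on the measure space [9]. In general it fails, and to the author's knowledge no multiplier rule for differentiable set functions has been given in its absence.

Such a rule is proved here. The problem is formulated in Section 2, with both kinds of constraints left open in [1] and with a Banach space inequality. In Section 3 a function $\kappa$, called the defect, is attached to every vector measure. In Section 4 the Fritz John inequality is shown to hold, wherever $\kappa$ is finite, up to $\kappa$ times the mass of the multiplier. The data need be differentiable only at the minimum, with the finitely many equality constraints continuous nearby. Corley's theorem is a special case with $\kappa=0$. In Section 5 the defect is shown to be best possible in the sense of Theorem 5.1. One consequence is that, for Lebesgue measure, the rule without an error term holds for all inequality systems with values in $C(T)$ exactly when the compact index set $T$ is scattered.

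## 2. PRELIMINARIES

Let $(X,\mathscr A,\mu)$ be atomless with $0<\mu(X)<\infty$. All subsets of $X$ below are measurable. Two elementary facts are used repeatedly. Every set $A$ contains a *chain*, that is, an increasing family $A_t$, $0\le t\le\mu(A)$, with $\mu(A_t)=t$. Every collection of nonnull sets has a maximal disjoint subcollection, which is countable.

Put $\Omega=\{0,1\}^n$ and identify $(S_1,\dots,S_n)$ with the map $s=(\chi_{S_1},\dots,\chi_{S_n}):X\to\Omega$. The pseudometric
$$\rho(s,s')=\mu\{x:s(x)\ne s'(x)\}$$
is equivalent to the pseudometric $d$ of [1], since $n^{-1/2}\rho\le d\le n^{1/2}\rho$. Let sets $U(x)\subset\Omega$ be given, with $\{x:b\in U(x)\}$ measurable for each $b$, and put
$$\mathscr U=\{s:s(x)\in U(x)\text{ a.e.}\}.$$
Any system of a.e. inclusions between Boolean combinations of the $S_i$ and finitely many fixed sets has this form. Partitions, for example, are obtained when $U(x)$ consists of the $n$ unit vectors.

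Let $Z$ be a real Banach space, $C\ne Z$ a closed convex cone, and $e\in\operatorname{int}C$. Write $z\le z'$ if $z'-z\in C$. After the norm is multiplied by a constant, $-\|z\|e\le z\le\|z\|e$ for all $z$. The functional
$$p(z)=\min\{t\in R:z\le te\}$$
is then sublinear and monotone, with $|p(z)|\le\|z\|$ and $p(z+te)=p(z)+t$. It is negative exactly on $-\operatorname{int}C$. Each $\lambda$ in the dual cone $C^+\subset Z^*$ satisfies $\|\lambda\|\le\langle\lambda,e\rangle$. For $Z=R^m$ or $Z=C(T)$ we use the pointwise order and $e=1$, so that $p(z)=\max z$.

Given $F:\mathscr U\to R$, $G:\mathscr U\to Z$, and $H:\mathscr U\to R^k$, where $k\ge0$, the problem is to
$$\text{minimize }F(s)\quad\text{subject to}\quad G(s)\le0,\quad H(s)=0,\quad s\in\mathscr U.\tag{1}$$
Local minima and continuity refer to $\rho$.

A *vector measure* will mean a countably additive map $\nu$ from $\mathscr A$ to a Banach space such that $\|\nu(E)\|\to0$ as $\mu(E)\to0$. Its variation $|\nu|$ need not be finite. For nonnull $A$ write $\bar\nu(A)=\nu(A)/\mu(A)$. Likewise $\bar u(A)$ denotes the mean over $A$ of an integrable function $u$.

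**DEFINITION 2.1.** Fix $s^*\in\mathscr U$, and for $b\in\Omega$ put
$$X_b=\{x:b\in U(x),\ b\ne s^*(x)\},\qquad E_b(s)=\{x\in X_b:s(x)=b\}.$$
A map $G$ from $\mathscr U$ to a Banach space is *differentiable* at $s^*$ if there are vector measures $\nu_b$, carried by $X_b$, such that
$$G(s)=G(s^*)+\sum_{b\in\Omega}\nu_b(E_b(s))+o(\rho(s,s^*)),\qquad s\in\mathscr U.\tag{2}$$

The symbols $\nu_b$ are reserved for the derivative of $G$. The corresponding measures for $F$ and $H$ have integrable densities, denoted by $f_b$ and $h_b$. For $\lambda\in Z^*$ the density of $\langle\lambda,\nu_b(\cdot)\rangle$ is denoted by $g_b^\lambda$.

**EXAMPLE 2.2.** If $F$ is differentiable in the sense of [1, Definition 3.3], with partial derivatives $f^i$, then it satisfies Definition 2.1 with $f_b=\sum_i(b_i-\chi_{S_i^*})f^i$ on $X_b$. The converse fails for $\mu(S_1\cap S_2)$ at $(\varnothing,\varnothing)$.

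## 3. THE DEFECT OF A VECTOR MEASURE

In this section $\nu$ is a $Z$-valued vector measure, and $q$ is either $p$ or the norm.

**DEFINITION 3.1.** Let $c>0$. A nonnull set $A$ is *$c$-divisible* if every nonnull $B\subset A$ contains sets $E$ of arbitrarily small positive measure with
$$q(\bar\nu(E)-\bar\nu(B))\le c.$$
For rational $c>0$ let $D_c$ be the union of a maximal disjoint collection of $c$-divisible sets. The *defect* of $\nu$ with respect to $q$ is
$$\kappa_\nu(x)=\inf\{c:x\in D_c\}\in[0,\infty].$$

Nonnull subsets of a $c$-divisible set are $c$-divisible. Hence $D_c$ contains each $c$-divisible set up to a null set, and $\kappa_\nu$ is determined a.e. Moreover, for every $c>0$, one has $\kappa_\nu\le c$ a.e. on each $c$-divisible set, while $\{\kappa_\nu<c\}$ is a countable union of $c$-divisible sets.

**RESULT 3.2.** *Let $\nu'$ be a second $Z$-valued vector measure.*

(i) *If $\nu'$ has a Bochner density, then $\kappa_{\nu+\nu'}=\kappa_\nu$ a.e. In particular $\kappa_{\nu'}=0$, and all defects vanish if $\dim Z<\infty$.*

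(ii) *If $\nu'$ has bounded variation, then $\kappa_{\nu+\nu'}\le\kappa_\nu+2\,d|\nu'|/d\mu$ a.e. In particular $\kappa_{\nu'}$ is integrable.*

*Proof.* Suppose that $\|\bar\nu'(E)-\bar\nu'(B)\|\le\eta$ for all nonnull subsets $E,B$ of a set $W$. A subset of $W$ that is $c$-divisible for $\nu$ is then $(c+\eta)$-divisible for $\nu+\nu'$. Thus $\kappa_{\nu+\nu'}\le\kappa_\nu+\eta$ a.e. on $W$.

In case (i) the density is essentially separably valued, so almost all of $X$ is covered by countably many sets $W$ on which its oscillation is at most $\eta$. Letting $\eta\to0$ gives one inequality, and the other follows on adding $-\nu'$ to $\nu+\nu'$. For (ii), take $W=\{2\,d|\nu'|/d\mu\le\eta\}$ with $\eta$ rational. ∎

The next lemma takes the place of Liapunov's theorem.

**LEMMA 3.3.** *Let $A$ be $c$-divisible, $u\in L_1(\mu;R^l)$, and $\varepsilon>0$. There is $\beta>0$ with the following property. For every set $N$ and every $\alpha>0$ with $\mu(N)+\alpha\le\beta$, there is an increasing family $E_t\subset A\setminus N$, $0\le t\le\alpha$, such that $\mu(E_t)=t$ and*
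$$q(\nu(E_t)-t\bar\nu(A))\le ct+\varepsilon\alpha,\qquad\Big|\int_{E_t}u\,d\mu-t\bar u(A)\Big|\le\varepsilon\alpha.\tag{3}$$

*Proof.* First let $u=0$. Choose $\beta\in(0,\mu(A))$ so that $\|\bar\nu(B)-\bar\nu(A)\|\le\varepsilon/2$ whenever $B\subset A$ and $\mu(A\setminus B)\le\beta$. Given $N$ and $\alpha$, choose $\tau>0$ so that
$$\|\nu(E)-\mu(E)\bar\nu(A)\|\le\varepsilon\alpha/2\quad\text{whenever }\mu(E)\le\tau.$$
Call $E\subset A\setminus N$ *good* if $0<\mu(E)\le\tau$ and $q(\bar\nu(E)-\bar\nu(A))\le c+\varepsilon/2$. Let $V$ be the union of a maximal disjoint collection of good sets.

If $\mu(V)\le\alpha$, then $B=A\setminus(N\cup V)$ is nonnull and $\mu(A\setminus B)\le\beta$. By divisibility $B$ contains a good set, contrary to maximality. Hence finitely many disjoint good sets have total measure greater than $\alpha$. Run through chains in these sets, one after another, to define $E_t$. Each $E_t$ consists of whole good sets and one further set of measure at most $\tau$. Sublinearity gives
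$$q(\nu(E_t)-t\bar\nu(A))\le(c+\varepsilon/2)t+\varepsilon\alpha/2\le ct+\varepsilon\alpha.$$

For general $u$, choose disjoint nonnull $A_1,\dots,A_r\subset A$ on each of which $u$ has oscillation at most $\varepsilon/2$. Their union $A'$ can be made to fill so much of $A$ that
$$\|\bar\nu(A')-\bar\nu(A)\|\le\varepsilon/2,\qquad|\bar u(A')-\bar u(A)|\le\varepsilon/2.$$
Put $\theta_i=\mu(A_i)/\mu(A')$. Apply the first case to each $A_i$ with $\varepsilon/2$, and let $\beta$ be the least of the resulting constants. This yields families $E_t^i\subset A_i\setminus N$, $0\le t\le\theta_i\alpha$, with error $\varepsilon\theta_i\alpha/2$. The sets $E_t=\bigcup_iE^i_{\theta_it}$ satisfy (3) with $A'$ and $\varepsilon/2$ in place of $A$ and $\varepsilon$. By the choice of $A'$ they satisfy (3) itself. ∎

Following the terminology of [16] for operators, call $\nu$ *narrow* if for every $A$ and $\varepsilon>0$ there is $B\subset A$ with $\|\nu(B)-\nu(A\setminus B)\|<\varepsilon$. The halving and exhaustion arguments in the next proof are standard in that theory; compare [7, 16].

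**LEMMA 3.4.** *The following are equivalent:*

(i) *$\nu$ is narrow;*

(ii) *the defect of $\nu$ with respect to the norm vanishes a.e.;*

(iii) *for every nonnull $A$ and $\delta>0$ there are disjoint $E,E'\subset A$ with $\|\nu(E)-\nu(E')\|<\delta\mu(E\cup E')$.*

*Proof.* Assume (i), and let $B$ be nonnull. Divide $B$ into $r$ sets of equal measure, and split each into two parts whose $\nu$-measures differ by less than $\varepsilon/r$. Select one part from each pair, keeping the running difference in $\mu$-measure between selected and rejected parts at most $\mu(B)/r$ in absolute value. The union $E_0$ of the selected parts satisfies
$$\|\nu(E_0)-\nu(B)/2\|<\varepsilon/2,\qquad|\mu(E_0)-\mu(B)/2|\le\mu(B)/(2r).$$
For large $r$, adding or deleting a small set gives $E\subset B$ with $\mu(E)=\mu(B)/2$ and $\|\nu(E)-\nu(B)/2\|<\varepsilon$. Repeating $j$ times gives a set of measure $2^{-j}\mu(B)$ whose mean is as close to $\bar\nu(B)$ as desired. This proves (ii).

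Assume (ii), and choose a $c$-divisible $A'\subset A$ with $c=\delta/3$. Apply Lemma 3.3 to $A'$ with $\varepsilon=c$ and $\alpha=\beta/2$, first with $N=\varnothing$ and then with $N$ equal to the set $E_\alpha$ just obtained. The two resulting sets $E,E'$ are disjoint, have measure $\alpha$, and satisfy $\|\nu(E)-\nu(E')\|\le4c\alpha<2\delta\alpha$. This proves (iii).

Under (iii), a maximal disjoint collection of such sets $E_j\cup E_j'$ fills almost all of $A$. Then $B=\bigcup_jE_j$ satisfies $\|\nu(B)-\nu(A\setminus B)\|\le\delta\mu(A)$, which proves (i). ∎

Since $p\le\|\cdot\|$, a narrow measure also has zero defect with respect to $p$. On the other hand, every nonnegative integrable function occurs as a defect.

**EXAMPLE 3.5.** Let $t\mapsto\varphi_t$ be a weak\* continuous map of a compact space $T$ onto the closed unit ball of $L_\infty(\mu)$. For $w\in L_1(\mu)$ define a $C(T)$-valued measure of bounded variation by $\nu(E)(t)=\int_E\varphi_tw\,d\mu$. Then
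$$p(\bar\nu(E)-\bar\nu(B))=\Big\|w\Big(\frac{\chi_E}{\mu(E)}-\frac{\chi_B}{\mu(B)}\Big)\Big\|_1.$$
If $E\subset B$ and $a\le|w|\le a'$ on $B$, this lies between $2a(1-\mu(E)/\mu(B))$ and $2a'$. Therefore $\kappa_\nu=2|w|$ a.e.

## 4. LOCAL DIFFERENTIAL THEORY

From now on $\kappa_b$ is the defect of $\nu_b$ with respect to $p$. The main theorem follows. Its use of Brouwer's theorem for equality constraints that are differentiable at a single point goes back to Halkin [6].

**THEOREM 4.1.** *Let $s^*$ be feasible for* (1). *Let $F,G,H$ be differentiable at $s^*$, and let $H$ be continuous on a neighborhood of $s^*$ in $\mathscr U$. If $s^*$ is a local minimum, there is $(\lambda_0,\lambda,y)\in R\times Z^*\times R^k$ such that*
$$\lambda_0f_b+g_b^\lambda+y\cdot h_b\ge-\langle\lambda,e\rangle\kappa_b\quad\text{a.e. on }X_b\cap\{\kappa_b<\infty\},\quad b\in\Omega,\tag{4}$$
$$\langle\lambda,G(s^*)\rangle=0,\tag{5}$$
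$$\lambda_0\ge0,\qquad\lambda\in C^+,\tag{6}$$
$$(\lambda_0,\lambda,y)\ne0.\tag{7}$$
*More precisely, if no triple satisfies* (4)–(7), *there are $\gamma,\alpha_0>0$ such that, whenever $0<\alpha\le\alpha_0$ and $v_0\in R^k$ has $|v_0|\le\gamma\alpha$, some $s\in\mathscr U$ satisfies*
$$\rho(s,s^*)\le\alpha,\quad F(s)\le F(s^*)-\gamma\alpha,\quad G(s)\le-\gamma\alpha e,\quad H(s)=v_0.\tag{8}$$

*Proof.* Since (8) with $v_0=0$ excludes a local minimum, only the last assertion needs proof. Assume that no triple satisfies (4)–(7). Let $\mathscr V$ be the set of all vectors
$$(\bar f_b(A),\ \bar\nu_b(A)+ce,\ \bar h_b(A)),$$
where $b\in\Omega$, $c>0$, and $A\subset X_b$ is $c$-divisible for $\nu_b$. Let $K$ be the convex hull of $\mathscr V\cup\{0\}$, and form the convex set
$$M=\{(a+a',\ G(s^*)+z+z',\ v):(a,z,v)\in K,\ a'>0,\ z'\in\operatorname{int}C\}.$$

*Step 1. No nonzero continuous linear functional is nonnegative on $M$.* Suppose that $(\lambda_0,\lambda,y)$ is one. Scaling $a'$ and $z'$ gives (6), and letting them tend to zero gives
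$$\lambda_0a+\langle\lambda,G(s^*)+z\rangle+y\cdot v\ge0,\qquad(a,z,v)\in K.$$
At the origin of $K$ this inequality and $G(s^*)\le0$ yield (5). At the points of $\mathscr V$ it then shows that the left side of (4) has mean at least $-c\langle\lambda,e\rangle$ on each $c$-divisible $A\subset X_b$. Divisibility passes to subsets, so the same bound holds a.e. on $A$, and hence a.e. on $X_b\cap\{\kappa_b<c\}$. Taking all rational $c$ gives (4), contrary to assumption.

*Step 2. The origin is interior to $M$.* The projection of $K$ on $R^k$ is a neighborhood of $0$, since otherwise a functional $(0,0,y)$ would contradict Step 1. Choose finitely many $(a_i,z_i,v_i)\in K$ such that the convex hull of the $v_i$ contains an open neighborhood $O$ of $0$. If $L$ exceeds all $a_i$ and all $p(G(s^*)+z_i)$, then $M$ contains the open set
$$(L,\infty)\times(Le+\operatorname{int}C)\times O.$$
Thus $M$ has interior points. The separation theorem and Step 1 give $0\in\operatorname{int}M$.

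*Step 3. Construction of variations.* By Step 2 there are points $(a^i,z^i,v^i)\in K$, $i=0,\dots,k$, with $a^i<0$ and $p(G(s^*)+z^i)<0$, such that the $v^i$ are the vertices of a simplex having $0$ in its interior. (For $k=0$ this is a single point.) Choose $\gamma>0$ so that all these negative numbers are at most $-2\gamma$ and the simplex contains $Q=\{v:|v|\le2\gamma\}$.

The chosen points involve finitely many vectors $w_1,\dots,w_r\in\mathscr V$, where $w_j$ arises from $(b_j,c_j,A_j)$. Barycentric coordinates therefore give affine functions $t_j\ge0$ on $Q$, with $\sum_jt_j\le1$, such that
$$\sum_jt_j(v)w_j=(a(v),z(v),v),\qquad a(v)\le-2\gamma,\qquad G(s^*)+z(v)\le-2\gamma e.\tag{9}$$

Apply Lemma 3.3 to $A_j$ and $\nu_{b_j}$ with $q=p$, $u=(f_{b_j},h_{b_j})$, and $\varepsilon=\gamma/(2r)$. Let $\beta$ be the least of the $r$ constants obtained, and let $0<\alpha\le\min(1,\beta/r)$. Construct the families $E_t^j$, $0\le t\le\alpha$, successively, taking $N=\bigcup_{i<j}E^i_\alpha$ at the $j$th stage. The sets $E^j_\alpha$ are then disjoint.

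For $v\in Q$ let $s_v$ equal $b_j$ on $E^j_{\alpha t_j(v)}$, $j=1,\dots,r$, and $s^*$ elsewhere. Then $s_v\in\mathscr U$ and
$$\rho(s_v,s^*)\le\alpha,\qquad\rho(s_v,s_{v'})\le\alpha\sum_j|t_j(v)-t_j(v')|.$$
For all sufficiently small $\alpha$, the map $v\mapsto H(s_v)$ is consequently continuous, and the remainders in (2) for $F,G,H$ have norm at most $\gamma\alpha/2$ at every $s_v$. Summing (3) over $j$ gives
$$\begin{aligned}F(s_v)&\le F(s^*)+\alpha a(v)+\gamma\alpha,\\ G(s_v)&\le G(s^*)+\alpha z(v)+\gamma\alpha e,\\ |H(s_v)-\alpha v|&\le\gamma\alpha.\end{aligned}\tag{10}$$
Since $G(s^*)\le\alpha G(s^*)$, relations (9) and (10) show that every $s_v$ satisfies the three inequalities in (8).

*Step 4. The equality constraints.* If $|v_0|\le\gamma\alpha$, then by (10) the continuous map
$$v\mapsto v+\alpha^{-1}(v_0-H(s_v))$$
sends $Q$ into itself. By Brouwer's theorem it has a fixed point $v$, and there $H(s_v)=v_0$. ∎

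A Kuhn–Tucker form results when the linearized constraints can be satisfied with a margin exceeding the defect.

**COROLLARY 4.2.** *Let $s^*$ be a local minimum satisfying the hypotheses of Theorem* 4.1. *Suppose that no $y\ne0$ satisfies $y\cdot h_b\ge0$ a.e. on $X_b\cap\{\kappa_b<\infty\}$ for all $b$. Suppose also that for some $\hat s\in\mathscr U$, with $E_b=E_b(\hat s)$, the number $\sigma=\sum_b\int_{E_b}\kappa_b\,d\mu$ is finite and*
$$\sum_b\int_{E_b}h_b\,d\mu=0,\qquad p\Big(G(s^*)+\sum_b\nu_b(E_b)\Big)<-\sigma.$$
*Then* (4)–(6) *hold with $\lambda_0=1$.*

*Proof.* If $\lambda_0=0$, integration of (4) and use of (5) give $\langle\lambda,G(s^*)+\sum_b\nu_b(E_b)+\sigma e\rangle\ge0$. The vector here lies in $-\operatorname{int}C$, so $\lambda=0$. Then $y=0$, contradicting (7). Hence one may divide by $\lambda_0$. ∎

The two kinds of constraints left open in [1] are covered by the case of zero defect.

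**COROLLARY 4.3.** *Let $Z=R^m$ and let $s^*$ be a local minimum for* (1). *Suppose that $F,G_j,H_l$ are differentiable at $s^*$ in the sense of* [1], *with partial derivatives $f^i,g^{ij},h^{il}$, and that $H$ is continuous near $s^*$. Then there are multipliers satisfying* (5)–(7) *such that, with*
$$L_i=\lambda_0f^i+\sum_j\lambda_jg^{ij}+\sum_ly_lh^{il},$$
*the vector $s^*(x)$ minimizes $\sum_ib_iL_i(x)$ over $b\in U(x)$ for almost every $x$.*

*Proof.* Combine Theorem 4.1, Example 2.2, and Result 3.2(i). ∎

For $U(x)=\Omega$ and $k=0$ this is [1, Theorem 3.7]. For partitions it says that $L_i=\min_jL_j$ a.e. on $S_i^*$. A substitute for the inverse function theorem sought in [1] also follows.

**COROLLARY 4.4.** *Let $H:\mathscr U\to R^k$, $k\ge1$, be differentiable at $s^*$ and continuous nearby. Suppose that no $y\ne0$ satisfies $y\cdot h_b\ge0$ a.e. on $X_b$ for all $b$. Then for some $\gamma>0$ and all small $\alpha>0$, the image of $\{s\in\mathscr U:\rho(s,s^*)\le\alpha\}$ contains the ball of radius $\gamma\alpha$ about $H(s^*)$.*

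*Proof.* Apply Theorem 4.1 to $H-H(s^*)$ with $Z=R$, $G\equiv-1$, and $F=-\rho(\cdot,s^*)$. Conditions (4)–(6) force $\lambda=0$ and $y\cdot h_b\ge\lambda_0\ge0$, so $y=0$. The hypothesis implies that some $X_b$ is nonnull, so $\lambda_0=0$ as well. Thus (7) fails and (8) applies. ∎

## 5. SHARPNESS

By Result 3.2 the defect is unchanged when a Bochner integral is added to the derivative. The next theorem shows that, for each derivative of bounded variation, it is the least nonnegative function for which (4) is valid under all such perturbations.

**THEOREM 5.1.** *Let $U$, $s^*\in\mathscr U$, and $(Z,C,e)$ be given, together with vector measures $\nu_b$ of bounded variation carried by $X_b$. Let $\kappa_b':X\to[0,\infty]$ be measurable, with $\kappa'_{b_0}<\kappa_{b_0}$ on a nonnull subset of $X_{b_0}$ for some $b_0$. Then there is a problem* (1), *with $k=0$ and with $F,G$ continuous on $\mathscr U$ and differentiable at $s^*$, such that*

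(i) *$G(s)=\sum_b\tilde\nu_b(E_b(s))$, where each $\tilde\nu_b-\nu_b$ has a Bochner density;*

(ii) *$s^*$ is the unique global minimum up to null sets, and $G(\hat s)\in-\operatorname{int}C$ for some $\hat s\in\mathscr U$;*

(iii) *conditions* (4)–(7) *for this problem have no solution if $\kappa_b$ is replaced by $\kappa_b'$.*

*Proof.* Choose $0<c'<c$ so that
$$W=\{x\in X_{b_0}:\kappa'_{b_0}(x)<c',\ \kappa_{b_0}(x)>c\}$$
is nonnull. This set is not $c$-divisible for $\nu_{b_0}$. Hence there are a nonnull $A\subset W$ and $\delta>0$ such that, with $z_0=\bar\nu_{b_0}(A)+ce$,
$$p(\nu_{b_0}(E)-\mu(E)z_0)>0\quad\text{whenever }E\subset A,\ 0<\mu(E)<\delta.\tag{11}$$
Put $A_{b_0}=A$ and $A_b=\varnothing$ for $b\ne b_0$. Define
$$\tilde\nu_b(E)=\nu_b(E)-\mu(E\cap A_b)z_0+(|\nu_b|+\mu)\big((E\cap X_b)\setminus A_b\big)\,e,$$
and define $G$ by (i). Writing $\rho=\rho(s,s^*)$, let $F(s)=\rho(2\rho/\delta-1)$. Then $f_b=-1$ on $X_b$.

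Let $s\in\mathscr U$ and $E=E_{b_0}(s)\cap A$. Since $\nu_b(B)+|\nu_b|(B)e\ge0$ for every $B$,
$$p(G(s))\ge p(\nu_{b_0}(E)-\mu(E)z_0)+\rho-\mu(E).$$
By (11) this is positive if $0<\rho<\delta$, so such $s$ are infeasible. If $\rho\ge\delta$, then $F(s)>0=F(s^*)$. Next let $\hat s$ equal $b_0$ on $A$ and $s^*$ elsewhere. Then $G(\hat s)=\tilde\nu_{b_0}(A)=-c\mu(A)e$, and (ii) is proved.

Finally, averaging the modified inequality (4) for $b_0$ over $A$ gives
$$-\lambda_0-c\langle\lambda,e\rangle\ge-c'\langle\lambda,e\rangle.$$
With (6) this forces $\lambda_0=\langle\lambda,e\rangle=0$. Hence $\lambda=0$, and (7) fails. ∎

Say that the *exact rule* holds for a class of problems if every local minimum satisfying the hypotheses of Theorem 4.1 admits a solution of (4)–(7) with each $\kappa_b$ replaced by $0$. Two characterizations are now derived.

A compact Hausdorff space is *scattered* if each nonempty subset has an isolated point. For compact metric spaces this means countable. The following lemma adapts, by transfinite induction, the argument for $c_0$-valued measures of Kadets and Schechtman [8], and no novelty is claimed for it.

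**LEMMA 5.2.** *If $T$ is a nonempty scattered compact Hausdorff space, every $C(T)$-valued vector measure $\nu$ is narrow.*

*Proof.* Use induction on the ordinal $\xi$ for which the Cantor–Bendixson derivative $T^{(\xi)}$ is finite and nonempty. For $\xi=0$ apply Result 3.2(i) and Lemma 3.4.

Let $\xi>0$. Given $A$ and $\varepsilon$, divide $A$ into $A_1,\dots,A_r$ so that $\|\nu(E)\|\le\varepsilon$ for all $E\subset A_i$. We choose $B_i\subset A_i$ successively, writing
$$u_i=\nu(B_i)-\nu(A_i\setminus B_i),\qquad K_i=\{t:|u_i(t)|\ge\varepsilon/r\},$$
in such a way that $|u_i|<\varepsilon/r$ on $P_i=T^{(\xi)}\cup K_1\cup\dots\cup K_{i-1}$. To see that this is possible, note that the earlier $K_j$ are closed and miss $T^{(\xi)}$. The points of $T^{(\xi)}$ are thus isolated in $P_i$, so $P_i^{(\xi)}=\varnothing$. The induction hypothesis therefore applies to the $C(P_i)$-valued measure obtained by restriction.

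The $K_i$ are disjoint and $\|u_i\|\le2\varepsilon$. Hence $B=\bigcup_iB_i$ satisfies $\|\nu(B)-\nu(A\setminus B)\|=\|\sum_iu_i\|\le3\varepsilon$. ∎

The space $L_1$ is said to *sign-embed* in $Z$ if there are a bounded operator $J:L_1[0,1]\to Z$ and $\delta>0$ with $\|Ju\|\ge\delta\|u\|_1$ for all $u$ taking values in $\{-1,0,1\}$. The notion is due to Rosenthal [17]; injectivity is not required here. Part (b) below is the counterpart for local multiplier rules of the theorem of Kadets and Popov [7], by which the absence of a sign-embedding characterizes the approximate Liapunov theorem for measures of bounded variation.

**COROLLARY 5.3.** *Let $\mu$ be Lebesgue measure on $[0,1]$.*

(a) *For a nonempty compact Hausdorff space $T$, the exact rule holds for all problems with $Z=C(T)$, ordered pointwise, if and only if $T$ is scattered.*

(b) *For a Banach space $Z\ne\{0\}$, the exact rule holds for all cones $C$ as in Section* 2 *and all problems whose $\nu_b$ have bounded variation if and only if $L_1$ does not sign-embed in $Z$.*

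*Both sufficiency assertions hold on every finite atomless measure space.*

*Proof.* (a) Sufficiency follows from Lemmas 5.2 and 3.4 and Theorem 4.1. If $T$ is not scattered, it maps continuously onto $[0,1]$ by [15]. The unit ball of $L_\infty[0,1]$ is weak\* compact and metrizable, hence a continuous image of the Cantor set. Affine interpolation across the complementary intervals makes it a continuous image of $[0,1]$. Example 3.5 with $w=1$ now gives a measure of bounded variation with defect $2$. Apply Theorem 5.1 with $n=1$, $U(x)=\Omega$, $s^*=0$, and $\kappa'_b=0$.

(b) Suppose that a measure $\nu$ of bounded variation is not narrow. By Lemma 3.4 there are a nonnull $A$ and $\delta>0$ such that $\|\nu(E)-\nu(E')\|\ge\delta\mu(E\cup E')$ for all disjoint $E,E'\subset A$. Shrink $A$ so that $d|\nu|/d\mu$ is bounded on it. A chain in $A$ gives a measurable $\pi:A\to[0,1]$ carrying $\mu/\mu(A)$ to Lebesgue measure, and $Ju=\int_Au\circ\pi\,d\nu$ is a sign-embedding. In the absence of a sign-embedding all the $\nu_b$ are therefore narrow, and Theorem 4.1 gives the exact rule.

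Conversely, let $J$ be a sign-embedding and put $\nu(E)=J\chi_E$. Choose $e\in Z$ and $\psi\in Z^*$ with $\|e\|=\|\psi\|=\psi(e)=1$, and let
$$C=\{z:\|z-\psi(z)e\|\le\psi(z)\}.$$
Then $p(z)=\psi(z)+\|z-\psi(z)e\|$, so $\|z\|\le p(z)+2|\psi(z)|$. Suppose that the defect of $\nu$ with respect to $p$ vanishes a.e. For each $c>0$, almost all of $X$ is then covered by countably many sets that are $c$-divisible for $p$ and on which the density of $\psi\circ\nu$ has oscillation at most $c$. These sets are $3c$-divisible for the norm. The norm defect thus vanishes, a property unaffected by rescaling the norm. But condition (iii) of Lemma 3.4 fails for $\nu$, a contradiction. Theorem 5.1 now applies as in (a). ∎

The two restrictions on $H$ in Theorem 4.1 cannot simply be omitted. In the following examples $n=1$, $U(x)=\Omega$, $S^*=\varnothing$, $F(S)=-\mu(S)$, and $G\equiv-1$, so that $\lambda=0$. The first parallels the finite-dimensional example of Fernández [4].

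**EXAMPLE 5.4.** Let $h$ take the values $1$ and $-1$ on complementary nonnull sets. Put $H(S)=\int_Sh\,d\mu$ when this integral is nonzero, and $H(S)=\mu(S)^2$ otherwise. Then $H$ is differentiable at $\varnothing$, and only null sets are feasible. Condition (4) reads $-\lambda_0\pm y\ge0$, which forces $\lambda_0=y=0$.

**EXAMPLE 5.5.** Let $Y$ be any separable infinite-dimensional Banach space. It has a biorthogonal system $(u_j,u_j^*)$ with the span of the $u_j$ dense [13, Section 1.f], and we may scale so that $\|u_j\|\to0$. Partition $X$ into nonnull sets $P_j^\pm$, $j\ge1$. Let $h=\pm u_j+u_{j+1}$ on $P_j^\pm$, and put $H(S)=\int_Sh\,d\mu\in Y$.

If $H(S)=0$ and $t_j^\pm=\mu(S\cap P_j^\pm)$, then applying $u_{j+1}^*$ gives
$$t_j^++t_j^-=t_{j+1}^--t_{j+1}^+\le t_{j+1}^++t_{j+1}^-.$$
A nonnegative summable sequence that is nondecreasing vanishes, so only null sets are feasible. For $y\in Y^*$, condition (4) reads $\langle y,u_{j+1}\rangle\ge\lambda_0+|\langle y,u_j\rangle|$. Since $\langle y,u_j\rangle\to0$, it forces $\lambda_0=0$ and $y=0$.

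## 6. REMARKS

Any theorem guaranteeing narrowness removes the defect from (4). For instance, Khan and Sagara [9] proved that vector measures in a separable Banach space have convex range if $L_1(A,\mu)$ is nonseparable for every nonnull $A$. On such measure spaces the exact rule therefore holds for every separable $Z$. The necessity assertions in Corollary 5.3 thus depend on the measure space.

The optimality in Theorem 5.1 concerns error terms of the form $\langle\lambda,e\rangle\kappa'_b(x)$, with $\kappa'_b\ge0$, that remain valid under integral perturbations. It does not exclude finer conditions that use the slack in $G(s^*)$ or depend on $\lambda$ in another way. Cones without interior and second-order conditions have not been treated.

## REFERENCES

1. H. W. Corley, Optimization theory for n-set functions, *J. Math. Anal. Appl.* **127** (1987), 193–205.
2. H. W. Corley and S. D. Roberts, A partitioning problem with applications in regional design, *Oper. Res.* **20** (1972), 1010–1019.
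3. S. Dorosiewicz, Optimization problems for set functions, *Int. J. Math. Math. Sci.* **26** (2001), 371–383.
4. L. A. Fernández, On the limits of the Lagrange multiplier rule, *SIAM Rev.* **39** (1997), 292–297.
5. H. Halkin, Liapounov's theorem on the range of a vector measure and Pontryagin's maximum principle, *Arch. Rational Mech. Anal.* **10** (1962), 296–304.
6. H. Halkin, Implicit functions and optimization problems without continuous differentiability of the data, *SIAM J. Control* **12** (1974), 229–236.
7. V. M. Kadets and M. M. Popov, On the Liapunov convexity theorem with applications to sign-embeddings, *Ukrainian Math. J.* **44** (1992), 1091–1098.
8. V. M. Kadets and G. Schechtman, Lyapunov's theorem for $\ell_p$-valued measures, *St. Petersburg Math. J.* **4** (1993), 961–966.
9. M. A. Khan and N. Sagara, Maharam-types and Lyapunov's theorem for vector measures on Banach spaces, *Illinois J. Math.* **57** (2013), 145–169.
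10. H. C. Lai and L. J. Lin, Optimality for set functions with values in ordered vector spaces, *J. Optim. Theory Appl.* **63** (1989), 371–389.
11. X. Li and J. Yong, "Optimal Control Theory for Infinite Dimensional Systems," Birkhäuser, Boston, 1995.
12. L. J. Lin, Optimality of differentiable, vector-valued n-set functions, *J. Math. Anal. Appl.* **149** (1990), 255–270.
13. J. Lindenstrauss and L. Tzafriri, "Classical Banach Spaces I," Springer, Berlin, 1977.
14. R. J. T. Morris, Optimal constrained selection of a measurable subset, *J. Math. Anal. Appl.* **70** (1979), 546–562.
15. A. Pełczyński and Z. Semadeni, Spaces of continuous functions (III), *Studia Math.* **18** (1959), 211–222.
16. A. M. Plichko and M. M. Popov, Symmetric function spaces on atomless probability spaces, *Dissertationes Math.* **306** (1990).
17. H. P. Rosenthal, Sign-embeddings of $L^1$, *in* Lecture Notes in Math., Vol. 995, pp. 155–165, Springer, Berlin, 1983.
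18. J. J. Uhl, Jr., The range of a vector-valued measure, *Proc. Amer. Math. Soc.* **23** (1969), 158–163.
19. G. J. Zalmai, Optimality conditions and duality for constrained measurable subset selection problems with minmax objective functions, *Optimization* **20** (1989), 377–395.
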